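\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\FF}{\mathcal F}

\title{A short proof of the greedy bound for set multi-covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nasz\'odi and Polyanskii extended the Johnson--Lov\'asz--Stein theorem to
multiple transversals: for $0<\lambda<1$, the $f$-fold transversal number of a
hypergraph with maximum degree $\Delta$ and fractional transversal number
$\tau^{\ast}$ is at most
$\frac{1-\lambda^f}{1-\lambda}\tau^{\ast}(1+\ln\Delta-(f-1)\ln\lambda)$, and for
rational $\lambda$ a greedy algorithm meets this bound. We prove their theorem
by one double count and one integral. The proof covers the algorithm for
irrational $\lambda$ too.

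As a complement, we show that when $1/\lambda$ is a prime power, the inequality
is a direct consequence of the Johnson--Lov\'asz--Stein bound for a product
hypergraph.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Throughout, $(X,\FF)$ is a \emph{hypergraph} with a finite set $X$ of
\emph{vertices} and a non-empty family $\FF$ of non-empty subsets of $X$, the
\emph{edges}. The \emph{degree} of a vertex is the number of edges through it,
and $\Delta\geq 1$ is the largest degree.

For an integer $f\geq 1$, a multiset of vertices is an \emph{$f$-fold
transversal} if it meets every edge at least $f$ times. We write $\tau_f$ for
the least size of such a multiset, always counting multiplicities, and put
$\tau=\tau_1$. A map $w:X\to[0,1]$ whose sum over each edge is at least $1$ is a
\emph{fractional transversal}. The least possible value of $\sum_{x\in X}w(x)$,
which exists by compactness, is denoted by $\tau^{\ast}$.

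The classical link between these quantities is the inequality
\begin{equation}\label{eq:jls}
\tau\leq\tau^{\ast}(1+\ln\Delta)
\end{equation}
of Johnson \cite{Jo74}, Lov\'asz \cite{Lo75} and Stein \cite{St74}. The purpose
of this note is to give a short, self-contained proof of the following
generalization, due to Nasz\'odi and Polyanskii \cite[Theorem~1.1]{NP18}.

\begin{thm}\label{thm:main}
For every integer $f\geq 1$ and every real $0<\lambda<1$,
\begin{equation}\label{eq:main}
\tau_f\leq\frac{1-\lambda^f}{1-\lambda}\,\tau^{\ast}
\bigl(1+\ln\Delta-(f-1)\ln\lambda\bigr).
\end{equation}
The same bound holds for the size of the $f$-fold transversal found by the
greedy algorithm of Section~\ref{sec:algorithm}, however ties are broken.
\end{thm}

In \cite{NP18}, the second assertion is stated for rational $\lambda$. The next
estimate appears there with the constant $3.153$; the small difference comes only
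from the choice of $\lambda$.

\begin{cor}\label{cor:constant}
For every integer $f\geq 1$, we have
$\tau_f\leq 3.148\,\tau^{\ast}\max\{\ln\Delta,f\}$.
\end{cor}

The only earlier proof of Theorem~\ref{thm:main} known to us is the original
one. It builds a fractional matching from the state of the algorithm and applies
linear programming duality. It then takes $\lambda=p/q$, sorts the steps into
$q^{f-1}\Delta-p^{f-1}+1$ consecutive groups according to their gain, sums by
parts over the groups, and estimates a harmonic sum. Irrational $\lambda$ is
reached by continuity.

We keep the algorithm of \cite{NP18} and its measure of progress, which we call
the debt. Inequality \eqref{eq:average} below corresponds to
\cite[Lemma~2.1]{NP18}, but we get it in one line, by the usual averaging over a
fractional transversal. The main saving is in counting the steps. We regard each
step as an interval of values of the debt, and bound the number of intervals by
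an integral whose value is exactly the right hand side of \eqref{eq:main}. The
possible values of the gains, and the order in which they occur, then play no
role. This removes the common denominator, the grouping, the summation by parts
and the passage to the limit.

The tools themselves are familiar. Logarithmic bounds for greedy covering with a
real-valued measure of progress were proved by Wolsey \cite{Wo82}. Comparing the
cost of a greedy algorithm with an integral is a standard device; see Nutov and
Shalom \cite[proof of Theorem~4]{NS18} for an instance very close to ours.
Geometrically decreasing weights occur already in Young's algorithm for
fractional covering \cite{Yo95}, where the bounds involve $|\FF|$ in place of
$\Delta$.

Section~\ref{sec:main} contains the complete proofs of Theorem~\ref{thm:main}
and Corollary~\ref{cor:constant}. It uses none of the results cited above, not
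even \eqref{eq:jls}.

\subsection{A geometric explanation}
The right hand side of \eqref{eq:main} is that of \eqref{eq:jls} with
$\tau^{\ast}$ multiplied by $1+\lambda+\dots+\lambda^{f-1}$ and $\Delta$
multiplied by $\lambda^{1-f}$. Finite projective spaces account for both factors.

\begin{thm}\label{thm:product}
Let $q$ be a prime power and $f\geq 1$ an integer. For every hypergraph
$(X,\FF)$ there is a hypergraph $(X',\FF')$ such that
\[
\tau_f(\FF)\leq\tau(\FF'),\qquad
\tau^{\ast}(\FF')\leq\frac{1-q^{-f}}{1-q^{-1}}\,\tau^{\ast}(\FF),\qquad
\Delta(\FF')=q^{f-1}\Delta(\FF).
\]
\end{thm}

Applying \eqref{eq:jls} to $\FF'$ gives precisely \eqref{eq:main} for
$\lambda=1/q$. Since Corollary~\ref{cor:constant} needs only $\lambda=1/3$, it
already follows from the classical inequality. This observation, proved in
Section~\ref{sec:product}, is a complement to the proof of
Theorem~\ref{thm:main} and is not used in it.

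\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $S=1+\lambda+\dots+\lambda^{f-1}$, $c=S\tau^{\ast}$ and $\mu=\lambda^{f-1}$,
so that the right hand side of \eqref{eq:main} is $c+c\ln(\Delta/\mu)$.

\subsection{The algorithm}\label{sec:algorithm}
Vertices are chosen one at a time, with repetitions allowed. An edge $F$ that
has been hit by $k<f$ of the choices so far has \emph{weight} $a(F)=\lambda^k$
and \emph{debt} $\lambda^k+\dots+\lambda^{f-1}$. After $f$ hits, both are zero.
While the total debt $D$ of the edges is positive, choose a vertex $x$ that
maximizes $\sum_{F\ni x}a(F)$, and call this maximum the \emph{gain} $g$ of the
step.

The step lowers $D$ by exactly $g$. Also $g\geq\mu$, because some edge still has
weight at least $\mu$. So the algorithm stops after a finite number $T$ of
steps, and the chosen vertices form an $f$-fold transversal of size $T$.

\subsection{Counting the steps}
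Let $w$ be a fractional transversal with sum $\tau^{\ast}$. The debt of an edge
is at most $S$ times its weight. Hence, just before a step of gain $g$,
\begin{equation}\label{eq:average}
D\leq S\sum_{F\in\FF}a(F)
\leq S\sum_{F\in\FF}a(F)\sum_{x\in F}w(x)
=S\sum_{x\in X}w(x)\sum_{F\ni x}a(F)\leq cg.
\end{equation}
The first gain is $\Delta$, so the initial debt is at most $c\Delta$.

To each step, assign the interval $[D-g,D]$ through which it moves the debt.
These $T$ intervals lie in $[0,c\Delta]$ and have disjoint interiors. The
interval of a step has length $g$, and by \eqref{eq:average} each of its points
$u$ satisfies $\max\{\mu,u/c\}\leq g$. Thus the integral of $1/\max\{\mu,u/c\}$
over each interval is at least $1$. As $\mu\leq1\leq\Delta$, we conclude that
\[
\tau_f\leq T\leq\int_0^{c\Delta}\frac{du}{\max\{\mu,u/c\}}
=\int_0^{c\mu}\frac{du}{\mu}+\int_{c\mu}^{c\Delta}\frac{c\,du}{u}
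=c+c\ln\frac{\Delta}{\mu}.
\]
This proves both assertions of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:constant}}
Take $\lambda=1/3$ in \eqref{eq:main}. Since $1<\ln 3$,
\[
\tau_f\leq\tfrac32\,\tau^{\ast}(\ln\Delta+f\ln3)
\leq\tfrac32(1+\ln3)\,\tau^{\ast}\max\{\ln\Delta,f\},
\]
and $\frac32(1+\ln3)=3.1479\ldots<3.148$.\qed

\section{Products with a projective space -- Proof of
Theorem~\ref{thm:product}}\label{sec:product}

The construction combines two known ideas. One is the direct product of
hypergraphs, whose transversals project to multiple transversals of a factor;
see Berge and Simonovits \cite{BS74} and the survey \cite{Fu88}. The other is
the hypergraph of complements of hyperplanes, which for $q=2$ is the textbook
example of a logarithmic gap between $\tau$ and $\tau^{\ast}$
\cite[Chapter~13]{Va01}.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $P$ be the set of one-dimensional subspaces of $\mathbb F_q^f$, called
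\emph{points}, so that $|P|=(q^f-1)/(q-1)$. A \emph{hyperplane} is the set of
points in a subspace of dimension $f-1$. Each hyperplane misses exactly
$(q^f-q^{f-1})/(q-1)=q^{f-1}$ points and, dually, each point is missed by exactly
$q^{f-1}$ hyperplanes. Define
\[
X'=X\times P,\qquad
\FF'=\{F\times(P\setminus H)\;:\;F\in\FF,\ H\text{ is a hyperplane}\}.
\]
The degree of $(x,p)$ is $q^{f-1}$ times that of $x$, which gives the formula
for $\Delta(\FF')$. If $w$ is a fractional transversal of $\FF$, then
$(x,p)\mapsto q^{1-f}w(x)$ is one of $\FF'$. Hence
$\tau^{\ast}(\FF')\leq q^{1-f}|P|\,\tau^{\ast}(\FF)$, which is the stated bound.

Finally, let $A'$ be a transversal of $\FF'$ and let $F\in\FF$. If fewer than
$f$ pairs $(x,p)\in A'$ had $x\in F$, their second coordinates would lie in a
common hyperplane $H$, and $A'$ would miss the edge $F\times(P\setminus H)$. So
the first coordinates of the pairs in $A'$, taken with multiplicity, form an
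$f$-fold transversal of $\FF$. Therefore $\tau_f(\FF)\leq\tau(\FF')$.
\end{proof}

\end{document}
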